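# On the Exact Sample Complexity of Estimating a Singular Mode of an Arbitrary Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—In fixed dimension, a singular mode of strength $\eta$ takes on the order of $\eta^{-2}$ samples to estimate, with a constant that depends on all the other modes. In this paper, we determine the exact sample complexity for real or complex matrices of any shape, rank and norm in white Gaussian noise. To each simple mode we attach an explicit number $N$, a sum of contributions from the other modes. We give closed forms for the best squared correlation that any estimator can reach with its singular vectors from $n$ samples, and show that the empirical SVD attains them. The formulas vanish for $n\le N$, and equal $(1-N/n)_+$ for square matrices. Their error is dimension-free and tends to zero whenever no single competing direction has a fixed share of $N$. We also show that the optimal error for the singular value jumps at the same threshold. Finally, the results are applied to channel state estimation and to the Hirschfeld-Gebelein-Rényi (HGR) maximal correlation problem.**

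## I. Introduction

Channel state estimation and the learning of HGR maximal correlation functions [2] both require singular modes of a matrix that is seen only through noisy samples. Xu, Wang and Huang [1] asked how many samples the small modes need. They compared the sample mean with its low-rank truncation, and found the order $\eta^{-2}$ for fixed dimensions as the strength $\eta$ of these modes tends to zero. This leaves open how the answer depends on the dimensions and on the other modes, and whether a different estimator needs fewer samples.

For matrices of bounded rank, the empirical SVD has a well-known phase transition [3]–[5], and matching converses are known for detection [6], [7] and estimation [8]. For matrices of large rank, Loubaton and Vallet [9] and Capitaine [10] characterized when empirical singular values separate, and Capitaine [11] computed the limiting correlation of an outlier's singular vector; see also [12]. These are the closest earlier results. They describe the empirical SVD alone, for bounded matrices with proportional dimensions and a convergent spectral distribution. Non-asymptotic transitions for low-rank signals are given in [13]. The minimax bounds for singular subspaces, eigenspaces and spectra in [14]–[16] hold up to constant or logarithmic factors, so they do not locate a threshold.

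In this paper, we determine the optimal accuracy for one mode of an arbitrary matrix at every sample size. Our threshold and our formula for the right singular vector are finite-size forms of the limits in [9]–[11]. We prove that no estimator improves on them, even one that knows all the singular values, and that they hold with none of the asymptotic assumptions above. To our knowledge, this is the first sharp converse valid for an arbitrary spectrum. It rests on exact linear relations that rotational symmetry forces among the Hermite coefficients of any estimator. Bounding a variance by such coefficients goes back to Bhattacharyya [17], and self-avoiding paths appear in the study of low-degree estimators [18], [19]. For achievability, we follow the eigenvector diffusion [20]–[22] along a random characteristic, in the spirit of [23].

## II. Preliminaries and Definitions

Let $\mathbf A$ be a real ($\beta=1$) or complex ($\beta=2$) matrix of size $m_1\times m_2$, with $m_1\ge m_2\ge2$ and $\nu\triangleq m_1-m_2$. Each of $n$ i.i.d. samples equals $\mathbf A$ plus independent standard Gaussian entries, circularly symmetric in the complex case. The sample mean
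$$\hat{\mathbf A}=\mathbf A+n^{-1/2}\mathbf W$$
is sufficient, where $\mathbb E|W_{jk}|^2=1$. We allow $n$ to be any positive real.

Let $\sigma_1\ge\dots\ge\sigma_{m_2}\ge0$ be the singular values of $\mathbf A$, and $a_l\triangleq\sigma_l^2$. Fix an index $i$ such that $a\triangleq a_i$ differs from every other $a_l$. Its singular vectors are $\boldsymbol u_i,\boldsymbol v_i$, and those of $\hat{\mathbf A}$ are $\hat{\boldsymbol u}_i,\hat{\boldsymbol v}_i$. When $\nu\ge1$, we consider $\boldsymbol u_i$ only if $a>0$.

The *orbit* of $\mathbf A$ consists of the matrices $\mathbf U\mathbf A\mathbf V^*$ with $\mathbf U,\mathbf V$ orthogonal or unitary. We study
$$\Omega_v(n)\triangleq\sup_{\tilde{\boldsymbol v}}\ \inf_{\mathbf U,\mathbf V}\ \mathbb E_{\mathbf U\mathbf A\mathbf V^*}|\langle\tilde{\boldsymbol v},\mathbf V\boldsymbol v_i\rangle|^2 .$$
The supremum is over all unit-vector estimators, which may be randomized and may depend on the singular values of $\mathbf A$. We define $\Omega_u$ likewise. Both are nondecreasing in $n$, since an estimator can add noise.

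With sums over $l\ne i$, let
$$S_0\triangleq\sum\frac1{(a-a_l)^2},\qquad S_1\triangleq\sum\frac{a_l}{(a-a_l)^2},\qquad \kappa\triangleq\sqrt{a^2+\nu/S_0}.$$
The threshold and the largest share in it are
$$N\triangleq\sum_{l\ne i}\frac{a_l+\kappa}{(a-a_l)^2},\qquad
\varepsilon\triangleq\max\left\{\max_{l\ne i}\frac{a_l+\kappa}{N(a-a_l)^2},\ \frac{\mathbb 1\{\nu\ge1\}}{Na+\nu}\right\}. \tag{1}$$
The last entry accounts for the $\nu$ additional left null directions. For $t=1/n<1/N$, set
$$\theta\triangleq1-tN,\qquad z\triangleq1-tS_1+taS_0,\qquad D\triangleq(1-tS_1)^2-(t\kappa S_0)^2,$$
$$\omega_v(n)\triangleq\frac Dz,\qquad \omega_u(n)\triangleq\frac Dz\cdot\frac{az}{az+t\nu}. \tag{2}$$
For $n\le N$, set $\omega_u=\omega_v=0$. When $\nu=0$, both functions equal $(1-N/n)_+$.

We have $D=\theta(1-tS_1+t\kappa S_0)$, $\ 1-tS_1\ge t\kappa S_0$ and $\nu=S_0(\kappa^2-a^2)$. These give
$$\theta\le z\le2,\qquad \theta\le\omega_v\le2\theta,\qquad a\le\kappa_t\triangleq a+\frac{t\nu}z\le\kappa,\qquad \nu\le\kappa N. \tag{3}$$
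Throughout, $C$ and $c$ denote positive absolute constants unless a dependence is stated.

## III. The Perturbation Analysis

### A. Expansion Along Paths

In this subsection, $\mathbf A$ is diagonal with distinct positive singular values. We also allow it to be replaced by its transpose, so that $\boldsymbol u_i$ can be treated as a right singular vector.

Group row $l$ and column $l$ into a *paired site* $l$. Each of the $\nu$ remaining rows or columns is a site by itself. The inverse of $\left[\begin{smallmatrix}\mathbf I&-\mathbf A\\-\mathbf A^*&w\mathbf I\end{smallmatrix}\right]$ is block diagonal over the sites. With index 1 for the row and 2 for the column, its blocks are
$$G_l(w)=\frac1{w-a_l}\begin{bmatrix}w&\sigma_l\\ \sigma_l&1\end{bmatrix},\qquad \begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\begin{bmatrix}0&0\\0&1/w\end{bmatrix}$$
for a paired site, a single row and a single column, respectively. In every case, for $l\neq i$,
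$$G_l(a)_{bc}-G_l(w)_{bc}=(w-a)\,G_l(w)_{b2}\,G_l(a)_{2c}. \tag{4}$$

A *step* $(l,b,c)$ enters site $l$ at index $b$ and leaves it at index $c$. A *walk* $\gamma$ is a sequence of $|\gamma|$ steps in which an exit at $c$ is followed by an entry at $\bar c\triangleq3-c$. Consecutive steps thus determine a row and a column, that is, a matrix entry, which we call an *edge*. Let $R_\gamma(w)$ be the product of $G_l(w)_{bc}$ over the steps. A *path* is a walk with distinct sites. It has *type* $(b,c)$ if it first enters at $b$ and last leaves at $c$.

**Lemma 1.** *1) Let $\mathbf M$ be a bounded Hermitian-valued statistic with $\mathbf M(\mathbf U\mathbf X\mathbf V^*)=\mathbf V\mathbf M(\mathbf X)\mathbf V^*$. There is a linear functional $\mathcal L$ on real rational functions with $\mathcal L\big((w-a)^{-1}\big)=\mathbb E M_{ii}(\hat{\mathbf A})$ and*
$$\sum_\pi n^{1-|\pi|}\mathcal L(R_\pi)^2\le\mathbb E|M_{ll'}(\hat{\mathbf A})|^2 \tag{5}$$
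*for all columns $l,l'$. The sum is over paths of type $(2,2)$ from $l$ to $l'$.*

*2) Let $\mathbf A$ be untransposed, and let $f\in[0,1]$ be a function of the singular values. There is a linear functional $\mathcal L$ with $\mathcal L\big((w-a)^{-1}\big)=\partial_a\mathbb Ef(\hat{\mathbf A})$ and*
$$\sum_{|\pi|=j}\mathcal L(R_\pi)^2\le j\,n^j\qquad(j\ge1). \tag{6}$$
*The sum is over paths of type $(1,2)$.*

*Proof.* For a path $\pi$, let $\partial_\pi$ be the mixed derivative at $\mathbf B=\mathbf A$ with respect to its edges. In the complex case, we differentiate in the entry when the edge is crossed from row to column, and in its conjugate otherwise.

Suppose that the perturbed edges form a forest on the sites. Multiplying the rows and columns on one side of an edge by a common unit scalar fixes $\mathbf A$ and changes the phase of that edge only. Hence *every mixed derivative of a smooth function of the singular values, taken once in each edge of a nonempty forest, vanishes at $\mathbf A$.*

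For 1), put $\mathbf F(\mathbf B)=\mathbb E\mathbf M(\mathbf B+n^{-1/2}\mathbf W)$. This function is smooth and equivariant, so $\mathbf F(\mathbf B)$ commutes with the symmetries of $\mathbf B$. Near $\mathbf A$ we can therefore write $\mathbf F=\sum_\mu f_\mu\boldsymbol\Pi_\mu$. Here $\boldsymbol\Pi_\mu$ are the spectral projectors of $\mathbf B^*\mathbf B$, labelled by the eigenvalues $\mu$ of $\mathbf A^*\mathbf A$, and $f_\mu$ are smooth functions of the singular values. By the forest property, $\partial_\pi\mathbf F=\sum_\mu f_\mu(\mathbf A)\partial_\pi\boldsymbol\Pi_\mu$.

The Neumann series of the block inverse gives $\partial_\pi[(w-\mathbf B^*\mathbf B)^{-1}]_{ll'}=R_\pi(w)$. Thus
$$\partial_\pi F_{ll'}=\mathcal L(R_\pi),\qquad \mathcal L(R)\triangleq\sum_\mu f_\mu(\mathbf A)\operatorname{Res}_{w=\mu}R .$$
By Gaussian integration by parts, $n^{(1-|\pi|)/2}\partial_\pi F_{ll'}$ is the coefficient of $M_{ll'}$ on the corresponding product of entries of $\mathbf W$ and their conjugates. Distinct paths from $l$ to $l'$ give orthonormal products, so (5) is Bessel's inequality.

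For 2), put $F(\mathbf B)=\mathbb Ef(\mathbf B+n^{-1/2}\mathbf W)$ and $\mathcal L(R)=\sum_l(\partial F/\partial a_l)\operatorname{Res}_{w=a_l}R$. Close $\pi$ by the edge from its last column to its first row, and include this edge in $\partial_\pi$. For $j=2$, the two edges may coincide.

The trace expansion of the block determinant gives $\partial_\pi\log\det(w-\mathbf B^*\mathbf B)=-(2/\beta)R_\pi(w)$. All lower mixed derivatives of the eigenvalues vanish by the forest property. Hence $\partial_\pi a_l=(2/\beta)\operatorname{Res}_{a_l}R_\pi$, and $\partial_\pi F=(2/\beta)\mathcal L(R_\pi)$. Each derivative arises from at most $j$ paths, one for each choice of closing edge. Its Hermite polynomial has squared norm at most $2/\beta$. Bessel's inequality gives (6). □

Next, fix any $t<1/N$ and consider walks that avoid site $i$, including the empty walk. Let $P_\gamma=\sigma_i$ if the next entry after $\gamma$ is at index 1, and $P_\gamma=1$ otherwise. Appending site $i$, with exit at its column, gives a walk $\gamma i$ with $R_{\gamma i}=R_\gamma P_\gamma/(w-a)$.

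Give $\gamma$ the weight $t^{|\gamma|}R_\gamma(a)^2P_\gamma^2$. Let $Q_b(t)$ be the total weight of the walks starting at index $b$, and $Q_b^\circ$ that of the paths. Let $\mathbb P_b$ be the law on walks obtained by dividing the weights by $Q_b$.

**Lemma 2.** *We have $Q_2=1/\omega_v(1/t)$ and $Q_1=\kappa_tQ_2$. For the transposed matrix, $Q_2=1/\omega_u(1/t)$. In both cases, for $0\le\xi<\theta$,*
$$\frac{Q_b((1+\xi)t)}{Q_b(t)}\le\frac{1+\xi}{(1-\xi/\theta)^2},\qquad \mathbb E_b|\gamma|\le\frac C\theta,\qquad Q_b^\circ\ge\Big(1-\frac{C\varepsilon}{\theta^2}\Big)Q_b. \tag{7}$$
*Moreover, there are coefficients $h_\pi$, indexed by paths of type $(b,2)$, such that every linear functional $\mathcal L$ satisfies*
$$Q_b^\circ\,\mathcal L\Big(\frac1{w-a}\Big)=\sum_\gamma t^{|\gamma|}R_\gamma(a)P_\gamma\,\mathcal L(R_{\gamma i})+\sum_\pi h_\pi\mathcal L(R_\pi), \tag{8}$$
*where $\gamma$ ranges over the paths counted in $Q_b^\circ$, and*
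$$\sum_{|\pi|=j}t^{1-j}h_\pi^2\le2\varepsilon\,Q_2Q_b\,\mathbb P_b\{|\gamma|\ge j\}. \tag{9}$$

*Proof.* Let $K_{bc}=\sum_{l\ne i}G_l(a)_{bc}^2$, summed over all sites. Then $K_{12}=S_1$. The pair $(K_{11},K_{22})$ equals $(a^2S_0+\nu,\ S_0)$, or $(a^2S_0,\ S_0+\nu/a^2)$ after transposition. Splitting off the first step gives
$$Q_1=a+t(K_{12}Q_1+K_{11}Q_2),\qquad Q_2=1+t(K_{22}Q_1+K_{12}Q_2).$$
The eigenvalues of this recursion are $t(S_1\pm\kappa S_0)$, so the sums converge, and
$$DQ_1=a+t(K_{11}-aS_1),\qquad DQ_2=1+t(aK_{22}-S_1).$$
This gives the stated values. It also shows that $Q_1/Q_2=a^2/\kappa_t$ after transposition.

When $t$ is multiplied by $1+\xi$, each of these numerators grows by at most that factor. Each factor $1-t(S_1\pm\kappa S_0)$ of $D$ is at least $\theta$ and decreases by at most $\xi$. This proves the first bound in (7). Taking $\xi=\theta/2$ gives $\mathbb E_b(1+\theta/2)^{|\gamma|}\le6$. Hence $\mathbb E_b|\gamma|\le C/\theta$ and $\mathbb E_b|\gamma|^2\le C/\theta^2$.

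Under $\mathbb P_b$, the walk is a killed Markov chain. From entry index $e$, it moves to site $l$ with probability
$$q_e(l)=t\sum_cG_l(a)_{ec}^2\,Q_{\bar c}/Q_e .$$
For a paired site, (3) gives $q_e(l)\le t(a_l+\kappa)/(a-a_l)^2\le\varepsilon$. For an unpaired site, $q_e(l)\le t/\kappa_t\le2\varepsilon$. The probability of repeating a site is therefore at most $2\varepsilon\,\mathbb E_b|\gamma|^2$, which completes (7).

For a path $\gamma$ with steps $(l_k,b_k,c_k)$, telescoping (4) gives
$$\frac{R_\gamma(a)}{w-a}=\frac{R_\gamma(w)}{w-a}+\sum_kR_{\gamma_{<k}}(w)\,G_{l_k}(w)_{b_k2}\;G_{l_k}(a)_{2c_k}\,R_{\gamma_{>k}}(a).$$
Multiply by $t^{|\gamma|}R_\gamma(a)P_\gamma^2$, sum over $\gamma$, and apply $\mathcal L$. This yields (8).

Suppose that $\pi$ consists of a path $\gamma'$ followed by the step $(l,e,2)$. The weights of the continuations $\gamma_{>k}$ sum to at most $Q_{\bar c}$, so
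$$|h_\pi|\le t^{|\pi|}|R_{\gamma'}(a)|\sum_c|G_l(a)_{ec}G_l(a)_{2c}|\,Q_{\bar c}.$$
By the Cauchy–Schwarz inequality,
$$t^{1-|\pi|}h_\pi^2\le\big[t^{|\gamma'|}R_{\gamma'}(a)^2Q_e\,q_e(l)\big]\,Q_2\,q_2(l).$$
The bracket is the total weight of the walks that begin with $\gamma'$ and then visit $l$. Since $q_2(l)\le2\varepsilon$, summing proves (9). □

### B. Evolution of the Empirical Mode

Now let $\mathbf A$ be arbitrary and untransposed. Let $\mathbf X_t$ be $\mathbf A$ plus a matrix Brownian motion, so that $\mathbf X_{1/n}$ has the law of $\hat{\mathbf A}$. Let $\lambda_j$ be the ordered eigenvalues of $\mathbf X_t^*\mathbf X_t$, and write $\lambda=\lambda_i$. For $j\ne i$, put
$$d_j=\frac1{\lambda-\lambda_j},\qquad g_r=\sum_{j\ne i}d_j^r,\qquad \rho_j=(\lambda+\lambda_j)d_j^2,\qquad \rho=\sum_{j\ne i}\rho_j=2\lambda g_2-g_1 .$$
Note that $|d_j|\le\rho_j$ and $\lambda g_2\le\rho$. We write $\mathcal D$ for the drift of a process and $\Gamma$ for the rate of its quadratic variation.

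Second-order perturbation theory gives the following standard formulas [20], [21]. With independent Brownian motions $b_j$,
$$\mathrm d\lambda_j=2\sqrt{\lambda_j/\beta}\,\mathrm db_j+\Big(\nu+1+\sum_{l\ne j}\frac{2\lambda_j}{\lambda_j-\lambda_l}\Big)\mathrm dt. \tag{10}$$
The overlaps $p_j=|\langle\hat{\boldsymbol v}_j,\boldsymbol v_i\rangle|^2$ satisfy $\mathcal Dp_i=\sum_{j\ne i}\rho_j(p_j-p_i)$, and their martingale parts are orthogonal to the $b_j$. The same holds on the left, with $\nu$ additional zero eigenvalues. Hence the two overlaps $p_v,p_u$ of mode $i$ satisfy
$$\mathcal Dp_v\ge-\rho p_v,\qquad \mathcal Dp_u\ge-(\rho+\nu/\lambda)p_u . \tag{11}$$

These overlaps and the $g_r$ are smooth functions of $\mathbf X_t$ while $\lambda$ is simple, so collisions among the other eigenvalues cause no difficulty. For $p_u$ with $\nu\ge1$ we also need $\lambda>0$. This holds almost surely, because rank-deficient matrices then have codimension at least two.

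Fix $n>N$ and $\xi$ with $0<2\xi<\theta=1-N/n$. For $0\le t\le1/n$, define
$$\tau=\frac{1+\xi}n-t,\qquad y=1+\tau g_1,\qquad \Lambda=\lambda+(\nu+1)\tau,$$
$$\Psi_v=1-\tau\rho-\frac{\nu\tau^2g_2}y,\qquad \Psi_u=\Psi_v\,\frac{\lambda y}{\lambda y+\nu\tau}.$$
For $\nu=0$, we read $\Psi_u=\Psi_v$ and $\nu/\lambda=0$. Since $D=z^2-2ztaS_0-\nu t^2S_0$, the initial values of $\Psi_v,\Psi_u$ are $\omega_v,\omega_u$ evaluated at $n/(1+\xi)$. In particular, $\Psi_v(0)\ge\theta-\xi>\xi$. Let $T$ be the first time at which $\Psi_v=\xi$, or $1/n$ if there is none.

**Lemma 3.** *On $[0,T]$, the eigenvalue $\lambda$ is simple, and*
$$\mathbb E\int_0^T\Big(|\mathcal D\Psi_v-\rho\Psi_v|+\Gamma(\Psi_v)\Big)\mathrm dt\le C\xi^{-C}\varepsilon .$$
*The same bound holds for the integrand $|\mathcal D\Psi_u-(\rho+\nu/\lambda)\Psi_u|$.*

*Proof.* While $y>0$, we have $\Psi_v\le1-\tau\rho\le y$. Hence, on $[0,T]$,
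$$\rho\le1/\tau,\qquad \xi\le y\le2,\qquad \nu\tau^2g_2\le2,\qquad \Lambda g_2\le4/\tau, \tag{12}$$
where the last bound uses $g_2\le\rho^2$. In particular, $\lambda$ stays simple.

Apply Itô's formula with (10), and symmetrize the double sum using $\lambda_j-\lambda_l=(d_j-d_l)/(d_jd_l)$. For $r\le4$, this gives
$$\mathcal Dg_r=r\lambda\sum_{\substack{k+k'=r+2\\k,k'\ge2}}g_kg_{k'}-r\sum_{\substack{k+k'=r+1\\k,k'\ge1}}g_kg_{k'}+O\Big(\sum_j\rho_j|d_j|^r\Big). \tag{13}$$
Also, $\Gamma(g_r)\le C\big(\sum_j\lambda_jd_j^{2r+2}+\lambda g_{r+1}^2\big)\le C\rho\,g_{2r}$.

We control the error terms by
$$Y\triangleq g_2+\Lambda^2g_4+\frac{\mathbb 1\{\nu\ge1\}}{\tau\Lambda}.$$
By (12), (13) and $g_3^2\le g_2g_4$, we have $|\mathcal Dg_2|\le Cg_2/\tau$ and $|\mathcal Dg_4|\le C(g_4/\tau+g_2|g_3|)$. The last term satisfies
$$\Lambda^2g_2|g_3|\le(4/\tau)\Lambda\sqrt{g_2g_4}\le2Y/\tau .$$
Moreover, $|\mathcal D\Lambda|=|2\lambda g_1|\le2\Lambda/\tau$ and $\Gamma(\Lambda)\le4\Lambda^2/\tau$. The covariation rate of $\Lambda$ and $g_4$ is $O(\lambda|g_5|)=O(\Lambda g_4/\tau)$. Together these give $\mathcal DY\le CY/\tau$, so $\tau^CY$, stopped at $T$, is a nonnegative supermartingale.

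At time zero, let $w_l=(a_l+\kappa)d_l^2/N$, so that $\sum w_l^2\le\varepsilon$. Both $|d_l|$ and $\kappa d_l^2$ are at most $Nw_l$. Also $\tau<1/N$, and $\Lambda\le2\kappa+1/N$ by (3). It follows that $\tau^2Y\le C\varepsilon$ at time zero. Since $\tau\ge\xi/n$, we obtain
$$\mathbb E\int_0^T\tau Y\,\mathrm dt\le C\xi^{-C}\varepsilon. \tag{14}$$

The principal parts of the drifts form the system
$$\dot\tau=-1,\qquad\dot\lambda=2\lambda g_1+\nu,\qquad \dot g_1=-g_1^2,\qquad \dot g_2=2\lambda g_2^2-4g_1g_2. \tag{15}$$
Along (15), we have $\dot y=-g_1y$ and
$$(\tau\lambda g_2)^{\boldsymbol\cdot}=\rho\tau\lambda g_2-\lambda g_2y+\nu\tau g_2,\qquad (\tau^2g_2/y)^{\boldsymbol\cdot}=\rho\tau^2g_2/y-2\tau g_2 .$$
As $\Psi_v=y-2\tau\lambda g_2-\nu\tau^2g_2/y$, this gives $\dot\Psi_v=\rho\Psi_v$. The logarithmic derivatives of $\lambda y$ and $\lambda y+\nu\tau$ are $g_1+\nu/\lambda$ and $g_1$, so $\dot\Psi_u=(\rho+\nu/\lambda)\Psi_u$.

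It remains to bound the other terms of Itô's formula by $C\xi^{-C}\tau Y$. Freeze $\tau$ and $\Lambda$, and use the variables
$$x_0=\lambda/\Lambda,\qquad x_1=\tau g_1,\qquad x_2=\tau\Lambda g_2,$$
which are bounded by (12). Since $\sum\rho_j^2\le8Y$, the drift errors and quadratic variation rates of $x_1$ and $x_2$ are $O(\tau Y)$. Those of $x_0$ are $O(1/\Lambda)$.

Suppose that $\nu\ge1$. Then $1/\Lambda\le\tau Y$. With $\mu=\nu\tau/\Lambda\le1$, we have
$$\Psi_v=y-2x_0x_2-\mu x_2/y,\qquad \Psi_u=\Psi_v\,\frac{x_0y}{x_0y+\mu},\qquad y=1+x_1 .$$
Since $x_0+\mu\ge1/2$, all first and second derivatives of these functions are $O(\xi^{-C})$, which gives the required bound.

If $\nu=0$, then $\Psi_v=1+\tau g_1-2\tau\lambda g_2$. The additional drift and the noise of $\lambda$ contribute $O(\tau g_2+\tau\lambda|g_3|)=O(\tau Y)$ to the drift, and $O(\tau^2\lambda g_2^2)=O(\tau Y)$ to $\Gamma(\Psi_v)$. In both cases, (14) finishes the proof. □

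## IV. Main Results

We first determine the optimal accuracy for the singular vectors.

**Theorem 4.** *There are absolute constants $C,c>0$ such that, for every real or complex matrix $\mathbf A$, every simple mode $i$ and every $n>0$,*
$$\omega_v(n)-C\varepsilon^c\ \le\ \mathbb E|\langle\hat{\boldsymbol v}_i,\boldsymbol v_i\rangle|^2\ \le\ \Omega_v(n)\ \le\ \omega_v(n)+C\varepsilon^{1/3}.$$
*The same inequalities hold with $u$ in place of $v$. The upper bound holds even for the Haar average over the orbit.*

*Proof.* We may assume that $\varepsilon$ is small. The middle inequality holds because the performance of the empirical SVD is constant on the orbit.

For the upper bound, take $\mathbf A$ diagonal, and transpose it for the claim about $u$. Given an estimator $\tilde{\boldsymbol v}$, define
$$\mathbf M(\mathbf X)=\int\mathbf V^*\tilde{\boldsymbol v}(\mathbf U\mathbf X\mathbf V^*)\,\tilde{\boldsymbol v}(\mathbf U\mathbf X\mathbf V^*)^*\mathbf V\,\mathrm d\mathbf U\,\mathrm d\mathbf V,$$
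averaging also over any randomization. This statistic is equivariant and positive semidefinite, with trace one. The Haar-averaged performance of $\tilde{\boldsymbol v}$ is $\phi\triangleq\mathbb EM_{ii}$. Since $\phi$, $\omega_u$, $\omega_v$ and $\varepsilon$ are continuous in the singular values, we may assume that these are distinct and positive.

Suppose first that $\theta=1-N/n\ge\varepsilon^{1/3}$. Apply (8) with $t=1/n$, $b=2$ and the functional of Lemma 1.1. We have
$$\sum_l|M_{li}|^2=(\mathbf M^2)_{ii}\le M_{ii},\qquad \|\mathbf M\|_{\mathrm F}\le1 .$$
Use the first fact for the first sum in (8), and the second fact for the second sum. By (5), (9) and the Cauchy–Schwarz inequality,
$$Q_2^\circ\phi\le\sqrt{Q_2^\circ\phi}+Q_2\sqrt{2\varepsilon\,\mathbb E_2|\gamma|}.$$
Using $\sqrt x\le(1+x)/2$ and (7), we obtain
$$\phi\le\frac{1+C\varepsilon/\theta^2}{Q_2}+C\sqrt{\varepsilon/\theta}\le\frac1{Q_2}+C\varepsilon^{1/3}.$$
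By Lemma 2, this is the claimed bound. For smaller $n$, compare with $n_0=N/(1-\varepsilon^{1/3})$ by adding noise. Then (3) gives $\phi\le C\varepsilon^{1/3}$.

For the lower bound, let $\omega,\Psi,p$ refer to either side, and fix $\xi\in(0,1)$. If $1-N/n\le2\xi$, then $\omega(n)\le4\xi$. Otherwise, the first bound in (7), extended by continuity to all $\mathbf A$, and (3) give $\Psi(0)\ge\omega(n)-5\xi$.

The processes $p$ and $\Psi$ have zero covariation and lie in $[0,1]$ up to time $T$, with $p(0)=1$. By (11) and Lemma 3,
$$\mathbb E[p(T)\Psi(T)]\ge\Psi(0)-C\xi^{-C}\varepsilon .$$
If $T<1/n$, then $p(T)\Psi(T)\le\xi$. Otherwise this product is at most $p(1/n)$. In all cases, therefore,
$$\mathbb Ep(1/n)\ge\omega(n)-6\xi-C\xi^{-C}\varepsilon .$$
Choose $\xi=\varepsilon^{1/(C+1)}$. □

**Remark 5.** *Along any sequence of problems with $\varepsilon\to0$, the correlation tends to zero for every estimator if $n\le N$. For $\boldsymbol v_i$, it stays bounded away from zero if $\liminf n/N>1$. The exponent $1/3$ matches the size of the critical overlap in the rank-one Hermitian model [24]. We have not optimized $c$. If one neighboring mode carries a fixed share of $N$, as in an equally spaced spectrum, then $\varepsilon$ is not small and the theorem gives no information.*

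The singular value has the same threshold. Let
$$\Delta_n\triangleq\sqrt{\frac an+\frac{\nu+1}{n^2}} .$$
This is the order of the standard deviation of $\|\hat{\mathbf A}\boldsymbol v_i\|^2$ after the other $m_2-1$ left singular directions are projected out. It is thus the accuracy available when the other modes are known. With $\lambda$ and $g_1$ computed from $\hat{\mathbf A}$, define
$$\hat a\triangleq\lambda\Big(1-\frac{g_1}n\Big)^2-\frac\nu n\Big(1-\frac{g_1}n\Big),$$
which is an empirical version of the subordination map in [9], [10].

**Theorem 6.** *For each $\zeta\in(0,1)$, there are $C_\zeta,c_\zeta>0$ such that the following hold.*

1) *If $n\ge(1+\zeta)N$, then for all $x>0$,*
$$\mathbb P\{|\hat a-a|>x\Delta_n\}\le C_\zeta(x^{-2}+\varepsilon).$$

2) *Suppose that $n\le(1-\zeta)N$ and $\varepsilon\le c_\zeta^2$. Let $\mathbf A'$ be obtained from $\mathbf A$ by increasing $a$ by $h=c_\zeta\Delta_N/\sqrt\varepsilon$. Then every estimator of the $i$-th squared singular value errs by at least $h/2$, with probability at least $1/3$, at some matrix in the orbit of $\mathbf A$ or $\mathbf A'$.*

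*Proof.* Constants in this proof may depend on $\zeta$.

For 1), take $\xi=\zeta/6$, so that $\Psi_v(0)\ge2\xi$ and $\tau$ is of order $1/n$. Stopping before time $1/n$ requires $\Psi_v$ to fall by at least $\xi$. Since $\rho\Psi_v\ge0$, Lemma 3 and the Markov and Chebyshev inequalities give $\mathbb P\{T<1/n\}\le C\varepsilon$.

The process $\hat a_t=\lambda(1-tg_1)^2-\nu t(1-tg_1)$ starts at $a$, ends at $\hat a$, and is constant along (15). As a function of $(\lambda,g_1)$, its derivatives satisfy
$$\partial_\lambda=O(1),\qquad \partial_{g_1}=O(\Lambda/n),\qquad \partial_\lambda\partial_{g_1}=O(1/n),\qquad \partial_{g_1}^2=O(\lambda/n^2).$$
By (12) and (13), on $[0,T]$ we obtain
$$|\mathcal D\hat a_t|\le C(1+\Lambda\sqrt{g_2})\le C\sqrt{n\Lambda},\qquad \Gamma(\hat a_t)\le C\Lambda .$$
Also, $|\mathcal D\Lambda|\le2\Lambda/\tau$ gives $\mathbb E\Lambda(t\wedge T)\le C\Lambda(0)$. Hence $\mathbb E(\hat a_T-a)^2\le C\Lambda(0)/n\le C\Delta_n^2$, which proves 1).

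For 2), we first show that every function $f\in[0,1]$ of the singular values satisfies
$$|\partial_a\mathbb Ef|\le\frac{C\sqrt\varepsilon\,N}{\sqrt{Na+\nu}}. \tag{16}$$
By continuity, assume that the singular values are distinct and positive. Choose $t$ so that $\theta=1-tN=C_0\sqrt\varepsilon$, with $C_0$ large enough that $Q_1^\circ\ge Q_1/2$ in (7). Put $\alpha=1-\zeta/2$. Since $nt\le1-\zeta$, (6) gives
$$\sum_\pi(t/\alpha)^{|\pi|}\mathcal L(R_\pi)^2\le C .$$
Apply (8) with $b=1$, followed by (9) and the Cauchy–Schwarz inequality:
$$Q_1(t)^2\,(\partial_a\mathbb Ef)^2\le\frac Ct\Big[Q_1(\alpha t)+\varepsilon\,Q_1(t)Q_2(t)\Big].$$
By Lemma 2 and (3), we have $Q_1(\alpha t)\le C(a+t\nu)$. We also have $Q_1(t)\ge(a+t\nu)Q_2(t)/2$ and $Q_2(t)\ge1/(2\theta)$. Since $t$ is of order $1/N$, (16) follows.

Let $\delta=\min_{l\ne i}|a-a_l|$. From (1), $\kappa/N\le\varepsilon\delta^2$ and $1/N\le\varepsilon\delta$. Thus $\Delta_N\le2\sqrt\varepsilon\,\delta$ and $h\le2c_\zeta\delta$. As $a$ increases by at most $h$, the quantity $S_0$ and each $|a-a_l|$ change by a factor $1+O(c_\zeta)$. So does each $a_l+\kappa$, because $\delta\le a_l+\kappa$.

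For small $c_\zeta$, (16) therefore holds along the whole interval, with $\zeta/2$ in place of $\zeta$. Integrating it, and using $Nh\ge1$, we get
$$|\mathbb E_{\mathbf A'}f-\mathbb E_{\mathbf A}f|\le\frac{C\sqrt\varepsilon\,Nh}{\sqrt{N(a+h)+\nu}}\le Cc_\zeta\le\frac13 .$$
Averaging any test over the two rotation groups produces such an $f$. The Haar mixtures over the two orbits are thus within total variation distance $1/3$. Le Cam's two-point argument gives 2). □

## V. Applications

### A. Channel State Estimation

Consider an $m\times m$ complex channel measured in white noise. Suppose that it has $k$ dominant modes $\sigma_1,\dots,\sigma_k>\eta$, one weak mode of strength $\eta>0$, and $q=m-k-1$ null modes. The singular vectors of the weak mode are its transmit and receive beamformers. Since $\nu=0$, Theorem 4 gives the following.

**Corollary 7.** *The weak mode has threshold*
$$N=\frac q{\eta^2}+\sum_{l=1}^k\frac{\sigma_l^2+\eta^2}{(\sigma_l^2-\eta^2)^2}. \tag{17}$$
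*For fixed $\alpha\in(0,1)$ and $\varepsilon\to0$, the number of samples necessary and sufficient to reach squared correlation $\alpha$ with either beamformer is $\big(1+O_\alpha(\varepsilon^c)\big)N/(1-\alpha)$.*

The first term of (17) has the order found in [1], and its coefficient is the number of null modes. The second term is the interference from the dominant modes.

If $q=0$, then $N$ *decreases* as the mode weakens, and tends to $\sum_{l\le k}\sigma_l^{-2}$. In that case, the direction of the weakest mode can be learned from a number of samples that stays bounded as $\eta\to0$.

### B. HGR Maximal Correlation

Fix positive marginals $P_X,P_Y$, with $m_1=|\mathcal X|-1\ge m_2=|\mathcal Y|-1$. The canonical dependence matrix [2] has entries
$$\tilde B(x,y)=\frac{P_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}} .$$
Its singular vectors are the maximal correlation functions multiplied by $\sqrt{P_X}$ and $\sqrt{P_Y}$. We regard it as an $m_1\times m_2$ matrix on the orthogonal complements of these two vectors. The next result concerns the weak-dependence limit.

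**Corollary 8.** *Let $\tilde{\mathbf B}=\eta\mathbf B$, where $\mathbf B$ ranges over the orbit of a real matrix $\mathbf A$ with a simple mode $\sigma_i>0$. Let $\eta\to0$ with $n\eta^2\to s\in(0,\infty)$. In the limit, no estimator based on $n$ pairs drawn from $P_{XY}$ has worst-case expected squared correlation above $\omega_v(s)+C\varepsilon^{1/3}$ with the $i$-th maximal correlation function of $Y$. The plug-in estimator attains at least $\omega_v(s)-C\varepsilon^c$. The same holds for $X$, with $\omega_u$.*

*Proof.* Let $L_{\mathbf B}$ be the likelihood ratio against $P_XP_Y$. A Taylor expansion gives, uniformly on the orbit,
$$\log L_{\mathbf B}=\sqrt s\,\langle\mathbf B,\mathbf W_n\rangle-\tfrac s2\|\mathbf B\|_{\mathrm F}^2+o_{\mathbb P}(1),$$
where $\mathbf W_n$ is asymptotically standard Gaussian. Also, $\mathbb E_0L_{\mathbf B}^2=(1+\eta^2\|\mathbf A\|_{\mathrm F}^2)^n$ is bounded, which gives uniform integrability.

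The best Haar-averaged squared correlation is the expected spectral norm of $\int L_{\mathbf B}\,\boldsymbol v_i(\mathbf B)\boldsymbol v_i(\mathbf B)^{\mathrm T}\mathrm d\mathbf B$ under independence. It therefore converges to its value in the Gaussian model with $s$ samples.

By the central limit theorem and the delta method, the plug-in matrix divided by $\eta$ converges in law to $\mathbf B+s^{-1/2}\mathbf W$, uniformly on the orbit. The squared correlation is bounded and almost everywhere continuous. Both claims now follow from Theorem 4. □

## VI. Numerical Examples

The table evaluates (17) for $m=1001$, with $k$ dominant modes of unit strength. The entries are values of the formula, not simulations.

| $\eta$ | $k$ | $N$ | $\varepsilon$ |
|---|---|---|---|
| 0.1 | 0 | 100,000 | 0.0010 |
| 0.1 | 900 | 10,927 | 0.0092 |
| 0.1 | 1000 | 1,031 | 0.0010 |
| 0.9 | 0 | 1,235 | 0.0010 |
| 0.9 | 900 | 45,248 | 0.0011 |
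| 0.9 | 1000 | 50,139 | 0.0010 |

The rows with $k=0$ give the classical rank-one threshold. At full rank, that rule overstates the threshold about 97-fold for $\eta=0.1$, and understates it about 41-fold for $\eta=0.9$.
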